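# Optimization of Cascade Processes with Inexact Intermediate Observations: A Sharp Threshold for Sensor Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascade process, each stage transforms the product of the preceding one. Optimization methods for such processes gain their efficiency from intermediate observations, and their guarantees require these observations to be exact or unbiased. We determine how accurate the observations need to be.

Consider $N$ stages of smoothness $\nu>1$, each with $D$ controllable parameters and a scalar output. The final output is measured exactly, while intermediate outputs are read with arbitrary errors of size at most $\tau$. We show that the minimax number of runs needed for simple regret $\varepsilon$ has a threshold at $\tau\asymp\varepsilon^{1/\nu}$. Below the threshold it is $\Theta(\varepsilon^{-(D+1)/\nu})$, as with perfect sensors, and only $O(\varepsilon^{-(D+1)/\nu^2})$ runs need to use the sensors. Above the threshold the exponent grows linearly in $N$, and we determine the complexity up to logarithmic factors for all $\nu$, $N$ and $D$. We also treat vector outputs, approximate simulators and noisy final outputs.

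## 1 Introduction

A production line passes a workpiece through many stages, each with a few adjustable parameters. Treated as one black box, a line with $N$ stages of smoothness $\nu$ and $D$ parameters per stage has $ND$ inputs. Optimizing a general function of this kind to accuracy $\varepsilon$ takes about $\varepsilon^{-ND/\nu}$ evaluations (Bull, 2011). Kusakawa et al. (2022) proposed to observe the intermediate outputs and model each stage separately, so that only functions of $D+1$ variables must be learned.

This advantage depends on measuring unfinished products. Such measurements are often indirect and carry systematic errors that repetition does not remove. If the errors have size $\tau$, fitting each stage to its readings and composing the fits guarantees accuracy only of order $\tau$. One might therefore expect to need sensors as accurate as the desired solution.

In this study, we show that much less is needed. Sensors of accuracy $\tau$ allow optimization to accuracy of order $\tau^\nu$ at the same cost as perfect sensors. The order $\tau^\nu$ is also a barrier: improving on it by a constant factor requires a number of runs whose exponent grows linearly in $N$. Our main contribution is the minimax complexity on both sides of this threshold. For $\nu\le2$ the result is all or nothing. Sensors below the threshold are as useful as perfect ones, and sensors above it give the same exponent as no sensors.

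**Related Studies.** Kusakawa et al. (2022) proved convergence of a credible-interval method for cascades. Their noisy model perturbs the process itself, and the perturbed outputs are observed exactly. Astudillo and Frazier (2021) and Sussex et al. (2023) treated general networks, and Buathong et al. (2024) studied which nodes to evaluate. The closest work is Li and Scarlett (2024), who gave upper and lower regret bounds for Matérn networks with exact intermediate outputs. These analyses do not cover systematic measurement errors.

For regression without intermediate observations, compositional structure yields $L^2$ rates governed by the dimensions of the components (Schmidt-Hieber, 2020). Uniform accuracy can be much harder (Juditsky et al., 2009; Grohs and Voigtlaender, 2021). The anisotropic scaling in our Appendix C is related to the local models of Juditsky et al.

We borrow several tools:

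- retaining one state per cell in a forward search (Barraquand and Latombe, 1993);
- polynomial norming sets (Wendland, 2005) and barycentric spanners (Awerbuch and Kleinberg, 2004);
- sparse grids (Smolyak, 1963) and the Yomdin–Gromov parametrization (Gromov, 1987);
- hidden bumps for lower bounds, as in Bull (2011).

Combining prefixes with suffixes is familiar from automaton testing and learning (Chow, 1978; Beimel et al., 2000) and from tensor cross approximation (Oseledets and Tyrtyshnikov, 2010).

## 2 Preliminaries

### 2.1 Cascade Process Optimization with Inexact Sensors

Let $N\ge2$ and $x^{(n)}\in[0,1]^D$. The process is

$$y^{(1)}=f^{(1)}(x^{(1)}),\qquad y^{(n)}=f^{(n)}(y^{(n-1)},x^{(n)}),\qquad F(x^{(1:N)})=y^{(N)}.$$

Outputs are scalar until Section 5. A *run* returns $y^{(N)}$ and, for each $n<N$, a reading within $\tau$ of $y^{(n)}$. The errors are otherwise arbitrary. The input $x^{(n)}$ may depend on all earlier readings, including those of the current run.

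We call $u=x^{(1:n)}$ a *prefix* and write $y^{(n)}(u)$ for its output. The set of these outputs is $\mathcal Y^{(n)}$. We call $v=x^{(n+1:N)}$ a *suffix* and write $V_v(y)$ for the final output obtained by applying $v$ to $y^{(n)}=y$.

### 2.2 Regularity Assumptions

Fix $\nu>1$, and put $r=\lceil\nu\rceil-1$ and $\beta=\min\{\nu,2\}$. Let $[g]_\nu$ be the largest $(\nu-r)$-Hölder constant of an $r$th-order derivative of $g$. Set $\|g\|_\nu=\max_{|\alpha|\le r}\sup|\partial^\alpha g|+[g]_\nu$.

**(A1)** Each stage satisfies $\|f^{(n)}\|_\nu\le B$ on $\mathbb R\times[0,1]^D$, or on $[0,1]^D$ when $n=1$.

**(A2)** For $n<N$, the interval $\mathcal Y^{(n)}$ has length at least $\ell\in(0,1]$.

Assumption (A2) says that the parameters can move each intermediate output.

Let $T^*(\varepsilon,\tau)$ be the smallest number of runs with which a possibly randomized algorithm returns $\hat x$ satisfying $\max F-F(\hat x)\le\varepsilon$ with probability at least $2/3$. This must hold for every cascade satisfying (A1) and (A2) and all admissible sensor errors.

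Constants may depend on $N,D,\nu,B,\ell$ and the output dimensions, but not on $\varepsilon$ or $\tau$. A tilde hides logarithmic factors.

The RKHS of the Matérn-$\nu$ kernel on $\mathbb R^k$ is $H^{\nu+k/2}$. For noninteger $\nu$, its norm controls $\|\cdot\|_\nu$. Our hard instances also lie in any prescribed ball of this RKHS. Thus the results of Section 4 hold for Matérn RKHS balls with noninteger $\nu>1$ as well.

## 3 Proposed Method

### 3.1 Method for Accurate Sensors

On a ball of radius $O(\tau)$, every $V_v$ is within $O(\tau^\nu)$ of a polynomial of degree $r$. Hence a bounded number of suffixes spans all the others on that ball, up to this error. The coefficients can be found from final outputs alone. The sensors only have to identify prefixes whose outputs are close.

Let $\Gamma_h\subset[0,1]^D$ be the interpolation grid with mesh of order $h$ defined in Appendix A.

**Forward pass at scale $h$.** Let $U_0$ contain only the empty prefix. For $n=1,\dots,N-1$, obtain a reading of $y^{(n)}$ for every prefix in $U_{n-1}\times\Gamma_h$. Partition the output space into cells of side $h$, and retain one prefix for each cell containing a reading. The retained prefixes, called *anchors*, form $U_n$.

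The *successor* of $(a,x)$ is the anchor retained for its cell. The *neighbors* $\mathcal N_a$ of $a\in U_n$ are the anchors in $U_n$ whose readings lie within $\kappa h$ of that of $a$. Here $\kappa$ is a sufficiently large constant.

**Algorithm 1.**

1. Perform a forward pass at scale $\tau^{1/\nu}$ using the sensors. For each $n<N$, fit a function $\hat f^{(n)}$ of norm at most $B$ to the input and output readings, with residuals at most $C\tau$.
2. Perform a forward pass at scale $\tau$, taking readings from the composed fitted model. This uses no runs.
3. For $n=N-1,\dots,0$ and each anchor $a\in U_n$ from step 2, form a set $\mathcal W_a$ of suffixes.
   - If $n=N-1$, set $\mathcal W_a=\Gamma_\tau$. Otherwise, include all $(x,v)$ with $x\in\Gamma_\tau$ and $v\in\mathcal V_{a'}$, where $a'$ is the successor of $(a,x)$.
   - If $n\ge1$, run each suffix in $\mathcal W_a$ after each prefix in $\mathcal N_a$. This assigns a vector of final outputs to each suffix. Let $\mathcal V_a\subset\mathcal W_a$ index a barycentric spanner of these vectors (see (F4) below).
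   - If $n=0$, run every element of $\mathcal W_a$.
4. Form the predictor $\hat F$ of Appendix B and maximize it to within $\tau^\nu$.

### 3.2 Method for Inaccurate Sensors

For accuracy finer than $\tau^\nu$, we use **Algorithm 2**, which is specified in Appendix C.

It first uses the sensors to find, for each stage, a curve of prefixes whose outputs cover $\mathcal Y^{(n)}$ except for $O(\tau)$ at each end. An optimal run can be chosen to follow one such curve and then remain near the ends. The algorithm covers the corresponding inputs by smooth charts. On each combination of charts, it builds sparse-grid predictors, one of which is accurate near a maximizer. The predictors may be wrong elsewhere, so their candidates are compared by actual runs.

## 4 Theoretical Results

Define

$$\Lambda=\tau^{-1/\nu}\left(\frac{\tau}{\varepsilon^{1/\nu}}\right)^{1/\beta}.$$

**Theorem 4.1.** *Let $N\ge2$, $D\ge1$, $\nu>1$ and $B>0$. There is $\ell_0>0$ such that, for every $\ell\in(0,\ell_0]$, there are constants $c_1,C_1>0$ with the following properties for all sufficiently small $\varepsilon$.*

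*(i) If $0\le\tau\le c_1\varepsilon^{1/\nu}$, then*

$$T^*(\varepsilon,\tau)=\Theta\big(\varepsilon^{-(D+1)/\nu}\big).$$

*(ii) If $C_1\varepsilon^{1/\nu}\le\tau\le1$, then*

$$T^*(\varepsilon,\tau)=\tilde\Theta\big(\varepsilon^{-(D+1)/\nu}+\varepsilon^{-D/\nu}\Lambda^{(N-1)D}\big).$$

*The upper bounds hold for every $\ell$. The complexity without sensors is that of (ii) at $\tau=1$.*

In (ii), $\Lambda\ge\varepsilon^{-1/\nu^2}$, with equality when $\nu\le2$. Whenever $(N-1)D>\nu$, changing $\tau$ by a constant factor therefore changes the exponent. For example, $N=10$, $D=2$ and $\nu=5/2$ give the following orders.

| Information | Runs |
|---|---|
| Exact sensors | $\varepsilon^{-1.2}$ |
| $\tau=c_1\varepsilon^{0.4}$ | $\varepsilon^{-1.2}$ |
| $\tau=C_1\varepsilon^{0.4}$ | $\varepsilon^{-3.68}$ |
| No sensors | $\varepsilon^{-4.4}$ |
| No cascade structure | $\varepsilon^{-8}$ |

The lower bounds count only completed runs. They remain valid in the suspension setting of Kusakawa et al. (2022), even with free and reusable stocks.

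We next count *inspected* runs, meaning those in which some intermediate output is read.

**Theorem 4.2.** *The upper bound in Theorem 4.1(i) is attained with $O(\varepsilon^{-(D+1)/\nu^2})$ inspected runs. Conversely, in the setting of Theorem 4.1 there is $c>0$ such that every algorithm with at most $c\varepsilon^{-D/\nu^2}$ inspected runs needs*

$$\Omega\big(\varepsilon^{-D/\nu-(N-1)D/\nu^2}\big)$$

*runs, even with exact sensors.*

Thus inspecting $O(T^{1/\nu})$ of the $T$ runs suffices for the optimal rate.

## 5 Extensions

**Vector outputs.** Let the intermediate outputs have dimension at most $M$, and impose (A1) componentwise. Replace (A2) by the following condition, which is equivalent to it for scalar outputs.

**(A2′)** For $n<N$, $y\in\mathcal Y^{(n)}$ and $t\in(0,1]$, the part of $\mathcal Y^{(n)}$ within distance $t$ of $y$ contains a cube of side $\ell t$.

**Theorem 5.1.** *Under (A1) and (A2′), for sufficiently small $\tau>0$, Algorithm 1 produces $\hat F$ with $\sup|\hat F-F|\le C\tau^\nu$. It uses $O(\tau^{-(M+D)})$ runs, of which $O(\tau^{-(M+D)/\nu})$ are inspected.*

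**Approximate simulators.** Condition (A2′) fails when a reachable set has empty interior. If a simulator of each stage is available, neither this condition nor any sensor is needed.

**Theorem 5.2.** *Assume only (A1), with outputs of dimension at most $M$. Suppose that a function uniformly within $\tau$ of each $f^{(n)}$ is given, where $\tau>0$ is sufficiently small. Then $O(\tau^{-(M+D)\lceil\nu\rceil-1})$ nonadaptive evaluations of $F$ determine it uniformly to within $C\tau^\nu$. For a sufficiently small $c>0$, regret $c\tau^\nu$ requires $\Omega(\tau^{-D-(N-1)D/\nu})$ evaluations.*

Hence $\tau^\nu$ is exactly the order of accuracy attainable with an exponent independent of $N$.

**Noisy final outputs.** Measurement noise at the end of the line does not move the threshold.

**Corollary 5.3.** *If final outputs are read with independent standard Gaussian noise, both complexities in Theorem 4.1 are multiplied by $\varepsilon^{-2}$, up to logarithmic factors.*

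## Conclusion

We determined the minimax complexity of cascade optimization with inexact intermediate observations and identified $\tau^\nu$ as the limit of efficient optimization. The results concern the number of runs for a fixed architecture. We have not optimized computation time or the dependence of the constants on $N$. The gap between the two inspection counts in Theorem 4.2 remains open, as do the exact exponents above the threshold for vector outputs.

# Appendix

## A Notation and Basic Facts

We use the maximum norm unless indicated otherwise. "Bounded" means bounded by a constant. A *bounded combination* is a linear combination whose coefficients have bounded $\ell_1$ norm.

**(F1) Composition.** Products and compositions of functions of bounded $\|\cdot\|_\nu$ norm on boxes have bounded norm. Such functions are Lipschitz, and their gradients are $(\beta-1)$-Hölder. This applies to $u\mapsto y^{(n)}(u)$ and, for $n<N$, to $(y,v)\mapsto V_v(y)$.

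**(F2) Taylor expansion.** On a cube of side $h$, a function $g$ is within $Ch^\nu[g]_\nu$ of its Taylor polynomial of degree $r$. On a fixed bounded box, the remainder has norm at most $C[g]_\nu$.

By equivalence of norms on polynomials, if $[g]_\nu$ is bounded on that box and $g$ is bounded on a fixed sub-box, then $\|g\|_\nu$ is bounded on the whole box. In one variable, the sub-box may be replaced by $r+1$ points of the box at mutual distance at least one.

**(F3) Interpolation.** On each dyadic cube of side $2^{-j}$ in $\mathbb R^p$, let $I_j$ be tensor Lagrange interpolation with $r+1$ equally spaced nodes per coordinate. Then $I_jg(z)$ is a bounded combination of node values in the cube containing $z$, and

$$|I_jg(z)-g(z)|\le C2^{-j\nu}[g]_\nu,$$

where the seminorm is taken on that cube. The unit cube contains $O(2^{jp})$ nodes. Interpolation *at mesh $h$* uses $j=\lceil\log_2(1/h)\rceil$, and $\Gamma_h$ denotes its nodes.

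**(F4) Barycentric spanners** (Awerbuch and Kleinberg, 2004). A finite subset of $\mathbb R^k$ contains at most $k$ vectors that represent all its elements with coefficients in $[-1,1]$. To see this, choose a basis of its span with maximal volume and apply Cramer's rule.

**(F5) Yomdin–Gromov lemma** (Gromov, 1987; Burguet, 2008). Let $Z$ be the zero set in $[-1,1]^{p+1}$ of a nonzero polynomial of degree at most $k$. Then $Z$ is covered by at most $C(p,k,r)$ maps $[0,1]^p\to Z$ whose derivatives up to order $r+1$ are bounded by one. The constant does not depend on the coefficients of the polynomial.

## B Upper Bound for Accurate Sensors

We work in the setting of Theorem 5.1 and allow errors up to $\tau^\nu$ in final outputs. The proof uses three lemmas.

**Lemma B.1.** *Consider a forward pass at sufficiently small scale $h$, with reading errors $O(h)$. For $1\le n<N$, we have $|U_n|=O(h^{-M})$ and $|\mathcal N_a|=O(1)$, and the anchor outputs are $O(h)$-dense in $\mathcal Y^{(n)}$. For every $a\in U_n$, fixed $R$, and function $\phi$,*

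$$\sup_{|y-y^{(n)}(a)|\le Rh}|\phi(y)|\le C_R\Big(\max_{u\in\mathcal N_a}|\phi(y^{(n)}(u))|+h^\nu[\phi]_\nu\Big).\tag{B.1}$$

*Proof.* The counts follow because readings are bounded and each cell has at most one anchor.

For density, take a reachable output $f^{(n)}(y,x)$. By induction, $y$ is within $O(h)$ of the output of an anchor $a$. Choose $x'\in\Gamma_h$ within $h$ of $x$. The successor of $(a,x')$ then has output within $O(h)$ of $f^{(n)}(y,x)$. These constants do not depend on $\kappa$.

By (A2′), there is a reachable cube $E$ of side $\ell\kappa h/2$ within distance $\kappa h/2$ of $y^{(n)}(a)$. For large $\kappa$, every point of $E$ is within $O(h)$ of the output of a neighbor of $a$. A polynomial $P$ of degree $r$ has Lipschitz constant at most $C\sup_E|P|/(\ell\kappa h)$ on the doubled cube. Thus, for large $\kappa$,

$$\sup_E|P|\le\max_{u\in\mathcal N_a}|P(y^{(n)}(u))|+\tfrac12\sup_E|P|.$$

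Equivalence of polynomial norms after rescaling gives (B.1) for $P$. Apply this to the Taylor polynomial of $\phi$ at $y^{(n)}(a)$. ∎

**Lemma B.2.** *The model fitted in step 1 predicts every intermediate output, for every prefix, to within $O(\tau)$.*

*Proof.* A fit exists because $f^{(n)}$ itself qualifies. Put $s=\tau^{1/\nu}\ge\tau$. Since both functions are Lipschitz, $f^{(n)}-\hat f^{(n)}$ is $O(\tau)$ at the true inputs $(y^{(n-1)}(a),x)$ with $a\in U_{n-1}$ and $x\in\Gamma_s$.

For $n\ge2$, (B.1) and density extend this bound to $\mathcal Y^{(n-1)}\times\Gamma_s$, because $s^\nu=\tau$. By (F3), it extends to all $x$. Lipschitz continuity of the fitted stages now gives the claim by induction. ∎

Lemma B.1 therefore applies to step 2 with $h=\tau$.

**Lemma B.3.** *For every anchor $a\in U_n$ of step 2 and every suffix $v$, one can compute a bounded combination of $\{V_{v'}:v'\in\mathcal W_a\}$ that differs from $V_v$ by at most $C_R\tau^\nu$ on $|y-y^{(n)}(a)|\le R\tau$, for each fixed $R$. For $n\ge1$, the same holds with $\mathcal V_a$ in place of $\mathcal W_a$. For $n=0$, we read $V_v$ as the number $F(v)$.*

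*Proof.* We use backward induction. Write the suffix as $(x,v_0)$. Interpolating in $x$ expresses $V_{(x,v_0)}$ as a bounded combination of the functions $V_{(x',v_0)}$ with $x'\in\Gamma_\tau$, with uniform error $O(\tau^\nu)$. This proves the first assertion for $n=N-1$.

For $n<N-1$, we have

$$V_{(x',v_0)}(y)=V_{v_0}\big(f^{(n+1)}(y,x')\big).$$

If $|y-y^{(n)}(a)|\le R\tau$, the inner value is within $C(R+1)\tau$ of the output of the successor $a'$ of $(a,x')$. The induction hypothesis replaces $v_0$ by a bounded combination from $\mathcal V_{a'}$. This proves the first assertion.

Now let $n\ge1$ and $v'\in\mathcal W_a$. The spanner gives coefficients $|\alpha_i|\le1$ for which $V_{v'}-\sum_{v_i\in\mathcal V_a}\alpha_iV_{v_i}$ is $O(\tau^\nu)$ at the outputs of all neighbors of $a$. This function has bounded seminorm, since $|\mathcal V_a|\le|\mathcal N_a|=O(1)$. By (B.1), it is $O(\tau^\nu)$ on the required ball. Substitution proves the second assertion. ∎

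*Proof of Theorem 5.1.* At $n=0$, Lemma B.3 expresses $F(x)$, up to $O(\tau^\nu)$, as a known bounded combination of measured final outputs. Define $\hat F(x)$ to be this combination. Step 1 uses $O(\tau^{-(M+D)/\nu})$ inspected runs. Step 3 uses $O(\tau^{-D})$ uninspected runs for each of $O(\tau^{-M})$ anchors. ∎

Running Algorithm 1 with $M=1$ and tolerance $c_1\varepsilon^{1/\nu}$, for small $c_1$, proves the upper bounds in Theorems 4.1(i) and 4.2.

## C Upper Bound for Inaccurate Sensors

Outputs are scalar here. Fix $w\le\tau\le1$ with $w\le1/2$. We allow sensor errors $O(\tau)$ and errors up to $w^\nu$ in final outputs. The absence of sensors is covered by taking $\tau=1$ and all readings equal to zero. Put

$$s=\tau^{1/\nu},\quad d=(N-1)D,\quad Q=\lceil\log_2(s/\tau)\rceil,\quad J=\lceil\log_2(\tau/w)\rceil,\quad L=Q+J.$$

Then $2^{-\nu Q}\asymp\tau^{\nu-1}$ and $\tau2^{-\nu L}\asymp w^\nu$.

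**Theorem C.1.** *Algorithm 2 has regret $O(w^\nu\log^{N-1}(1/w))$ and uses*

$$\tilde O\big(w^{-D-1}+s^{-ND}\,2^{DL+dJ/\beta}\big)\tag{C.1}$$

*runs.*

The second term has order $w^{-D}\big(s^{-1}(\tau/w)^{1/\beta}\big)^d$. Taking $w^\nu=\varepsilon/(C\log^{N-1}(1/\varepsilon))$ therefore gives the upper bound in Theorem 4.1(ii). We construct the algorithm through four lemmas.

### C.1 Reduction to Local Cascades

**Survey.** We build curves $\gamma_n$ of prefixes recursively. Set

$$H_1=f^{(1)},\qquad H_n(\theta,x)=y^{(n)}(\gamma_{n-1}(\theta),x),\quad\theta\in[0,1].$$

Interpolate readings of $H_n$ at mesh $s$ to obtain $\hat H_n$. Let $u_n^-$ and $u_n^+$ be prefixes that minimize and maximize $\hat H_n$ to within $\tau$, with predicted outputs $e_n^-$ and $e_n^+$. Let $\gamma_n$ be the segment joining them. If $D=1$, take $\gamma_1(\theta)=\theta$ instead.

By (F1) and (F3), $|\hat H_n-H_n|=O(\tau)$. Suppose the outputs along $\gamma_{n-1}$ are $O(\tau)$-dense in $\mathcal Y^{(n-1)}$. Then $e_n^\pm$ and $y^{(n)}(u_n^\pm)$ are within $O(\tau)$ of the endpoints of $\mathcal Y^{(n)}$. By continuity, $\gamma_n$ covers $\mathcal Y^{(n)}$ except for $O(\tau)$ at each end. By induction this holds for all $n$. The survey uses $O(s^{-D-1})=O(w^{-D-1})$ runs.

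A *local cascade* is a system

$$\zeta_1=g_1(z_1),\qquad \zeta_n=g_n(\zeta_{n-1},z_n)\quad(2\le n\le K),$$

with $z_1\in\mathbb R^p$ and $z_n\in\mathbb R^D$ for $n\ge2$. It is 1-periodic in every coordinate of $z$ and satisfies two conditions.

**(P1)** Each $g_n$ has norm at most $C_R$ on $|\zeta|\le R$, for every fixed $R$.

**(P2)** For fixed $z_{n+1:K}$, the *response* $\zeta_n\mapsto\zeta_K$ has seminorm $O(2^{-\nu Q})$ on $\mathbb R$.

**Lemma C.2.** *The survey determines $O(s^{-ND})$ known maps $z\mapsto x$, each associated with a local cascade satisfying $F(x)=e_N^++\tau\zeta_K(z)$. The image of one map contains a maximizer of $F$. Each local cascade has either $K=N$ and $p=D\ge2$, or $K\le N-1$ and $p=D+1$.*

*Proof.* Take an optimal run with outputs $y_*^{(n)}$. Let $m<N$ be the last stage whose output is attained along $\gamma_m$, or $m=0$ if there is none. When $D=1$, we have $m\ge1$. Replace the optimal prefix by a point of $\gamma_m$ with the same output.

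For $n>m$, the output $y_*^{(n)}$ is within $O(\tau)$ of some $e_n\in\{e_n^-,e_n^+\}$, with $e_N=e_N^+$. We enumerate the boundedly many choices of $m$ and these ends.

For stage $m+1$, let $P=\hat H_{m+1}$. For $n>m+1$, let $P=\hat H_n(\theta,\cdot)$, where $\gamma_{n-1}(\theta)$ is the prefix belonging to $e_{n-1}$. In both cases, the optimal parameters satisfy $|P-e_n|\le C_*\tau$ for a constant $C_*$.

On each interpolation cell, rescaled to a fixed cube with coordinate $\tilde x$, the function $P$ is a polynomial of bounded degree. Apply (F5) to

$$\{(\tilde x,\eta):P(\tilde x)-e_n=C_*\tau\eta,\ |\eta|\le1\}.$$

This gives $O(1)$ charts per cell, on each of which $\tilde x$ and $(P-e_n)/\tau$ have bounded norm. Make the charts periodic by composing each coordinate with $(1-\cos2\pi z)/2$.

Choose one chart per stage. Use $(y^{(n)}-e_n)/\tau$ as the state, and renumber the stages $1,\dots,K=N-m$. There are $O(s^{-p-(K-1)D})=O(s^{-ND})$ choices, and one contains the optimal run.

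To verify (P1), consider

$$\big(f^{(n)}(e_{n-1}+\tau\zeta,x)-P(x)\big)/\tau$$

as a function of $(\zeta,\tilde x)$ with $|\zeta|\le R$. It is bounded. Its first term has seminorm $O(s^\nu/\tau)=O(1)$, and its second is a polynomial of bounded degree. By (F2) and equivalence of polynomial norms, it has bounded norm. Compose with the chart and add $(P-e_n)/\tau$. The same argument applies to $H_{m+1}$.

Finally, each response has the form $(V_v(e_n+\tau\zeta)-e_N)/\tau$. Its seminorm is $O(\tau^{\nu-1})$, which is (P2). ∎

### C.2 Prediction at Flat Points

Let $K\ge2$. For integers $0\le q\le L$, define

$$t_q=2^{-(q-Q)_+},\qquad \sigma_0=2^{-J(1-1/\beta)}.$$

For $\sigma\ge\sigma_0$, put

$$b_\sigma(q)=\big\lceil\log_2\max\{t_q^{-1/\beta},\sigma/t_q\}\big\rceil,\qquad b(q)=b_{\sigma_0}(q)=\lceil(q-Q)_+/\beta\rceil.$$

Fix a sufficiently large constant $A$. A point $z$ is *$\sigma$-flat* if

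$$|\nabla g_1(z_1)|\le A\sigma,\qquad |\nabla_{z_n}g_n(\zeta_{n-1},z_n)|\le A\sigma_0\quad(2\le n<K).$$

Let $\Delta_{b,0}=I_b$ and $\Delta_{b,j}=I_{b+j}-I_{b+j-1}$ for $j\ge1$. With the $n$th factor acting on $z_n$, define

$$\mathcal A_\sigma=\sum_{0=q_K\le\dots\le q_1\le L}I_{b_\sigma(q_1)+L-q_1}\otimes\bigotimes_{n=2}^K\Delta_{b(q_n),\,q_{n-1}-q_n}.$$

The binary logarithm of the number of nodes used by one term is at most

$$p\big(b_\sigma(q_1)+L-q_1\big)+Dq_1+D\sum_{n=2}^{K-1}b(q_n)+O(1).\tag{C.2}$$

**Lemma C.3.** *At every $\sigma$-flat point,*

$$|\mathcal A_\sigma\zeta_K(z)-\zeta_K(z)|\le C(L+1)^{K-1}2^{-\nu L}.$$

*This remains true if node values have errors $O(2^{-\nu L})$.*

*Proof.* Fix the point and its states $\zeta_n$. Say that $\phi$ has *level $q$ at stage $n$* if it is a bounded combination of responses from that stage and

$$|\phi(\zeta)|\le C2^{-\nu q}\quad\text{for }|\zeta-\zeta_n|\le t_q.$$

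The identity has level $0$ at stage $K$. Since $2^{q-Q}t_q\le1$, (P2) and (F2) show that $2^{\nu q}\phi(\zeta_n+t_q\,\cdot)$ has bounded norm on every fixed interval.

Let $\phi$ have level $q$ at stage $n\ge2$, where $q=0$ if $n=K$. Put $\lambda=2^{-b(q)}\le t_q^{1/\beta}$. For $|\zeta-\zeta_{n-1}|\le t_q$, consider

$$z'\mapsto\big(g_n(\zeta,z_n+\lambda z')-\zeta_n\big)/t_q,\qquad |z'|\le1.$$

Its seminorm is $O(\lambda^\nu/t_q)=O(1)$. For $n<K$, flatness bounds its size by $C(t_q+\sigma_0\lambda+\lambda^\beta)/t_q=O(1)$. For $n=K$, boundedness follows from (P1). Hence $z'\mapsto\phi(g_n(\zeta,z_n+\lambda z'))$ has norm $O(2^{-\nu q})$.

Define

$$\phi_j(\zeta)=\Delta_{b(q),j}\big[\phi(g_n(\zeta,\cdot))\big](z_n).$$

Each $\phi_j$ is a bounded combination of responses from stage $n-1$. By (F3), for $|\zeta-\zeta_{n-1}|\le t_q$,

$$\Big|\sum_{i=0}^j\phi_i(\zeta)-\phi(g_n(\zeta,z_n))\Big|\le C2^{-\nu(q+j)}.$$

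It follows that $\phi_j$ has level $q+j$ at stage $n-1$, and that

$$\phi(\zeta_n)=\sum_{j=0}^{L-q}\phi_j(\zeta_{n-1})+O(2^{-\nu L}).$$

At stage 1, take $\lambda=2^{-b_\sigma(q)}$, so that also $\sigma\lambda\le t_q$. The same argument gives

$$\phi(\zeta_1)=I_{b_\sigma(q)+L-q}[\phi\circ g_1](z_1)+O(2^{-\nu L}).$$

Expanding from the identity at stage $K$ produces $\mathcal A_\sigma$ and $O((L+1)^{K-1})$ error terms. Each term of $\mathcal A_\sigma$ is a bounded combination of node values, which proves the last assertion. ∎

### C.3 Existence of a Flat Maximizer

Let $p_k=p+(k-1)D$ be the number of parameters in stages $1,\dots,k$. For the cascades of Lemma C.2,

$$p_k\ge2,\qquad p_k+(K-k-1)D\le d.\tag{C.3}$$

A *frozen version* is defined as follows. Choose $k<K$, one coordinate of $z_{1:k}$, and a number $\sigma\in\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$ not exceeding the uniform bound on $|\nabla\zeta_k|$. Fix the other $p_k-1$ coordinates on a grid of mesh

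$$\rho=c\,\sigma^{1/(\beta-1)},$$

where $c$ is small. Merge stages $1,\dots,k$. The result is a local cascade whose first stage has one parameter.

**Lemma C.4.** *The maximum of $\zeta_K$ is attained at a $\sigma_0$-flat point of the original local cascade or at a $\sigma$-flat point of a frozen version. The entire dyadic cube of side $2^{-b(L)}$ containing that point is flat in the same sense.*

*Proof.* Take a maximizer $z$. If $|\nabla\zeta_k(z)|<\sigma_0$ for every $k<K$, it is $\sigma_0$-flat with $A=1$.

Otherwise, let $k<K$ be the last index at which this fails. Choose $\sigma$ with $\sigma\le|\nabla\zeta_k(z)|<2\sigma$, and select a coordinate with the largest partial derivative in absolute value. For small $c$, the gradient changes by at most $\sigma/2$ within distance $6p_k\rho$ of $z$. There the selected partial derivative has magnitude at least $\sigma/2$, and all partial derivatives have magnitude at most $3\sigma$.

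Rounding the other coordinates changes $\zeta_k$ by at most $3p_k\sigma\rho$. Moving the selected coordinate by at most $6p_k\rho$ restores its value. All later states are unchanged. We obtain a maximizer in a frozen version, and it is $\sigma$-flat with $A=3$ by the choice of $k$.

On a cube of side $2^{-b(L)}\le2^{-J/\beta}$, the gradients in the definition of flatness vary by $O(\sigma_0)$. Enlarging $A$ proves the last assertion. ∎

### C.4 Sharing Evaluations between Suffixes

**Lemma C.5.** *In Lemma C.2, fix $m\ge1$ with $K\ge2$ and a choice of ends. Let $\mathcal S$ be a finite set of suffixes $x^{(m+2:N)}$. With*

$$O\big(w^{-D-1}+|\mathcal S|\,s^{-D-1}2^{(D+1)J}\big)$$

*runs, one can predict to within $O(w^\nu)$ the final output of every suffix in $\mathcal S$ after every point of every first-stage chart.*

*Proof.* If $\tau$ is bounded below by a constant, then $s^{-1}2^J\asymp w^{-1}$. In that case, interpolate at mesh $w$ separately for each suffix.

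Suppose now that $\tau$ is small, and write $e=e_{m+1}$. The range of $H_{m+1}$ has length at least $\ell-O(\tau)$ and an endpoint within $O(\tau)$ of $e$. Choose $r+1$ targets inside it, within $O(\tau)$ of $e$ and separated by a sufficiently large multiple of $\tau$. For each target, choose a point where $\hat H_{m+1}$ matches it up to the survey error. The true outputs of these prefixes are $\tau$-separated and within $O(\tau)$ of $e$.

Run every suffix after these prefixes, and choose a barycentric spanner $v_1,\dots,v_k$ with $k\le r+1$. Learn each $V_{v_i}\circ H_{m+1}$ to within $O(w^\nu)$ by interpolation at mesh $w$. This last step uses $O(w^{-D-1})$ runs.

For $v\in\mathcal S$, let $\varphi=V_v-\sum_i\alpha_iV_{v_i}$ be the spanner residual. It has bounded seminorm and is $O(w^\nu)=O(\tau^\nu)$ at the $r+1$ selected outputs. By (F2), $\tau^{-\nu}\varphi(e+\tau\,\cdot)$ has bounded norm on fixed intervals. Thus $\varphi(e+\tau g_1(\cdot))$ has norm $O(\tau^\nu)$ on each of the $O(s^{-D-1})$ first-stage charts.

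Run $v$ at the nodes of $I_J$ on each chart. This determines the residual at the nodes to within $O(w^\nu)$. Interpolation adds an error $O(\tau^\nu2^{-\nu J})=O(w^\nu)$. Adding back the learned functions proves the claim. ∎

### C.5 Algorithm 2 and Proof of Theorem C.1

The algorithm proceeds as follows.

1. Perform the survey.
2. Interpolate $H_N$ at mesh $w$ and take an approximate maximizer as a candidate. This covers all local cascades with $K=1$.
3. For every other local cascade, compute $\mathcal A_{\sigma_0}\zeta_K$. For every frozen version, compute $\mathcal A_\sigma\zeta_K$. When an unfrozen cascade has $p=D+1$, obtain the node values for terms with $q_1<Q$ from Lemma C.5. Obtain all other node values by runs.
4. For each predictor and each dyadic cube of side $2^{-b(L)}$ in one period, take a candidate that maximizes the predictor on the cube to within $2^{-\nu L}$.
5. Run all candidates and return the best.

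By Lemmas C.2–C.5, some candidate has regret $O(\tau(L+1)^{N-1}2^{-\nu L})$. This gives the claimed accuracy.

To count runs, put $G=2^{DL+dJ/\beta}$. There are only polylogarithmically many terms and values of $\sigma$. We consider the cases in (C.2).

*Unfrozen, $p=D$.* The expression equals $DL+D\sum_{n<K}b(q_n)+O(1)$. Each term costs $O(G)$.

*Unfrozen, $p=D+1$ and $q_1\ge Q$.* By (C.3), the expression is at most

$$DL+J-(q_1-Q)+d(q_1-Q)/\beta+O(1).$$

Since $d\ge2\ge\beta$ and $q_1-Q\le J$, each term costs $O(G)$.

*Unfrozen, $p=D+1$ and $q_1<Q$.* All $b(q_n)$ vanish. Over all downstream charts, these terms use $\tilde O(s^{-(K-1)D}2^{DQ})$ suffixes. Apply Lemma C.5 once for each choice of $m$ and ends. The total cost is

$$\tilde O\big(w^{-D-1}+s^{-ND}2^{DL+J}\big),$$

which is within (C.1).

*Frozen versions.* Here $L-q_1+Dq_1\le DL$ and $2^{b_\sigma(q_1)}\le2\sigma2^J$. Summing one term over the $O(\rho^{1-p_k})$ frozen values gives

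$$O\big(\rho^{1-p_k}\sigma2^J\cdot2^{DL+(K-k-1)DJ/\beta}\big).$$

We have $\sigma\asymp\rho^{\beta-1}$, $\rho\ge c2^{-J/\beta}$ and $p_k\ge\beta$. Hence $\rho^{1-p_k}\sigma2^J=O(2^{p_kJ/\beta})$, and (C.3) bounds the cost by $O(G)$.

Finally, each local cascade and its frozen versions produce $\tilde O(2^{(d+D)J/\beta})=\tilde O(G)$ candidates. Summing over the $O(s^{-ND})$ local cascades proves (C.1). ∎

## D Lower Bounds

We hide one small peak in every stage. The final output is nonzero only if all the peaks are found in the same run.

### D.1 Construction

In any dimension, let $\psi(z)=\exp(1-1/(1-|z|_2^2))$ for $|z|_2<1$, and zero otherwise. Then $\psi(0)=1$ and $0\le\psi(z)\le(1-|z|_2^2)_+$. Fix smooth compactly supported functions such that:

- $0\le\xi\le1$, with $\xi=1$ on $[-1,1]$;
- $\iota(y,x)=y$ on $[-1,1]\times[0,1]^D$;
- $-1\le\omega\le0$, with $\omega=0$ on $[0,1/2]^D$ and $\omega(1,\dots,1)=-1$.

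Let $\lambda\in(0,1/2]$ be a small constant. Put $t=(2\varepsilon/\lambda)^{1/\nu}$, choose $\delta\in[\lambda^{1-N}t,1]$, and set $s=\delta^{1/\nu}$. For $\theta\in[0,1/2]^{ND}$, define

$$
\begin{aligned}
f^{(1)}(x)&=\lambda\Big[\omega(x)+\delta\,\psi\Big(\frac{x-\theta^{(1)}}s\Big)\Big],\\
f^{(n)}(y,x)&=\lambda\Big[\iota(y,x)+\delta\,\xi(y/s)\,\psi\Big(\frac{x-\theta^{(n)}}s\Big)\Big]\qquad(1<n<N),\\
f^{(N)}(y,x)&=\lambda t^\nu\,\psi\Big(\frac{y-\bar y}t\Big)\psi\Big(\frac{x-\theta^{(N)}}t\Big),
\end{aligned}
$$

where $\bar y=\delta\sum_{j=1}^{N-1}\lambda^j$.

For a fixed $\Psi\in C_c^\infty(\mathbb R^k)$, the functions $h^\nu\Psi(\cdot/h)$ with $h\le1$ are bounded in both $\|\cdot\|_\nu$ and $H^{\nu+k/2}$. Thus a sufficiently small $\lambda$ puts every stage in the required Hölder or RKHS ball.

The *null cascade* is obtained by deleting all terms containing $\psi$. Its intermediate outputs are $\lambda^n\omega(x^{(1)})$, and its final output is zero. By induction, $|y^{(n)}|\le1$ and

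$$0\le y^{(n)}-\lambda^n\omega(x^{(1)})\le\delta\sum_{j=1}^n\lambda^j\le\delta\qquad(n<N).\tag{D.1}$$

At $x=\theta$, all states lie in $[0,s]$, so the middle inequality is an equality. Hence $\max F=F(\theta)=2\varepsilon$. Comparing with $x^{(1)}=(1,\dots,1)$ shows that (A2) holds with $\ell_0=\lambda^{N-1}$.

Since $\omega\le0$ and $\xi\le1$,

$$\bar y-y^{(N-1)}\ge\delta\lambda^{N-1}\max_{n<N}\min\Big\{1,\frac{|x^{(n)}-\theta^{(n)}|_2^2}{s^2}\Big\}.$$

Consequently, $F(x)\ne0$ implies

$$|x^{(N)}-\theta^{(N)}|_2<t,\qquad |x^{(n)}-\theta^{(n)}|_2<h:=s\Big(\frac{t}{\lambda^{N-1}\delta}\Big)^{1/2}\quad(n<N).$$

Choose each $\theta^{(n)}$ from a grid of spacing $2h$, or $2t$ when $n=N$. We obtain a product family $\mathcal H$ with

$$|\mathcal H|=\Omega\big(t^{-D}h^{-(N-1)D}\big)\tag{D.2}$$

whose sets $\{F\ne0\}$ are pairwise disjoint.

### D.2 Proofs of the Lower Bounds

*Theorem 4.1.* Let $\delta\le\tau$, and let the sensors report the null outputs. This is admissible by (D.1).

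Fix the algorithm's random seed. Its $T$ completed runs and its recommendation on the null cascade meet at most $T+1$ of the sets $\{F\ne0\}$. On every other member of $\mathcal H$, it receives the same answers and has regret $2\varepsilon$. Its average success probability is therefore at most $(T+1)/|\mathcal H|$, so $T=\Omega(|\mathcal H|)$.

Take $C_1=\lambda^{1-N}(2/\lambda)^{1/\nu}$. Choose $\delta=\tau$ if $\nu\ge2$, and $\delta=\lambda^{1-N}t$ if $\nu<2$. In both cases $h^{-1}\asymp\Lambda$. Thus (D.2) gives the second term in (ii).

For (i) and the first term in (ii), use the null stages for $n<N$. In the last stage, let $(\bar y,\theta^{(N)})$ range over a grid of spacing $2t$ in $[-\lambda^{N-1},0]\times[0,1/2]^D$. These $\Omega(t^{-D-1})$ cascades have identical intermediate outputs and disjoint sets $\{F\ne0\}$. The same argument applies with exact sensors. ∎

*Theorem 4.2.* Take $\delta=\lambda^{1-N}t$, so $h=s\asymp\varepsilon^{1/\nu^2}$. Exact readings agree with the null readings unless $|x^{(n)}-\theta^{(n)}|_2<s$ for some $n<N$. For a given run, this happens for a fraction $O(s^D)$ of $\mathcal H$. With $T_{\rm in}$ inspected runs, the average success probability is thus at most

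$$CT_{\rm in}s^D+(T+1)/|\mathcal H|.$$

For small $c$, the first term is at most $1/3$. Now apply (D.2). ∎

*Theorem 5.2, lower bound.* Use the same $\delta$, with $\varepsilon=c\tau^\nu$ and $c$ small enough that $\delta\le\tau$. The null stages form a simulator of accuracy $\tau$ for every member of $\mathcal H$. Equation (D.2) gives the claim. For vector outputs, place the construction in the first coordinate. ∎

*Corollary 5.3.* Both algorithms tolerate final-output errors of size $\varepsilon$ divided by a polylogarithmic factor. Averaging $\tilde O(\varepsilon^{-2})$ repetitions of each run and taking a union bound proves the upper bounds.

For the lower bounds, use either family in the proof of Theorem 4.1. Since the sets $\{F\ne0\}$ are disjoint, the Kullback–Leibler divergences from the null law to the alternative laws sum to at most $2\varepsilon^2T$. Pinsker's and Jensen's inequalities bound the average success probability by $|\mathcal H|^{-1}+(\varepsilon^2T/|\mathcal H|)^{1/2}$. Hence $T=\Omega(\varepsilon^{-2}|\mathcal H|)$. ∎

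## E Upper Bound with an Approximate Simulator

Choose $\hat f^{(n)}$ of norm at most $B$ within $\tau$ of the given simulator. Then $|\hat f^{(n)}-f^{(n)}|\le2\tau$. By (F3), it suffices to predict $F$ on $\Gamma_\tau^N$. Put $s=\tau^{1/\nu}$ and $\rho=\tau/s=s^{\nu-1}$.

**Representation by paths.** Form a layered graph with a single root. Its vertices in layer $n$ are the points of the output lattice of mesh $\tau$ in a sufficiently large fixed box. For $x\in\Gamma_\tau$, the edge $e=(c,x)$ leads from $c$ to a lattice point $c'$ nearest to $\hat f^{(n)}(c,x)$. There are $O(\tau^{-M-D})$ edges. Grid inputs correspond to complete paths from the root, and along each such path $|y^{(n)}-c_n|=O(\tau)$.

Let $\mathbf m(y)=(y^\alpha)_{|\alpha|\le r}$, with $\mathbf m=(1)$ at the root. Define $A_e$ so that $A_e\mathbf m(y)$ is the Taylor polynomial of degree $r$ at zero of $\mathbf m(f^{(n)}(c+y,x)-c')$. These matrices are bounded, and

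$$\mathbf m(y^{(n)}-c_n)=A_e\mathbf m(y^{(n-1)}-c_{n-1})+O(\tau^\nu).$$

Let $\Sigma=\operatorname{diag}(s^{|\alpha|})$ in each layer, and put $G_e=\Sigma^{-1}A_e\Sigma$. This is the corresponding Taylor matrix for the map

$$y\mapsto\big(f^{(n)}(c+sy,x)-c'\big)/s.$$

On the unit cube, this map has bounded norm. Replacing $f^{(n)}$ by $\hat f^{(n)}$ changes it by $O(\rho)$ in supremum and seminorm, hence in norm by (F2). Thus $G_e$ is bounded and within $O(\rho)$ of a known matrix $\hat G_e$.

Write $G(\pi)$ and $\hat G(\pi)$ for the products along a path $\pi$. Extend them linearly to combinations of paths with the same endpoints. For a complete path,

$$F(\pi)=c_N+s[G(\pi)]_1+O(\tau^\nu),\tag{E.1}$$

where the subscript selects the entry of degree one.

**Reduction to few paths.** For each pair of vertices, choose a barycentric spanner of the matrices $\hat G(\pi)$ of paths joining them. Call the selected paths *canonical*, and count empty paths as canonical. Every $\pi$ then has a known bounded combination $\Pi_0\pi$ of canonical paths with $\hat G(\Pi_0\pi)=\hat G(\pi)$. In particular, $G(\pi-\Pi_0\pi)=O(\rho)$.

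For $\pi=e_1\cdots e_k$, put $b_i=\Pi_0(e_{i+1}\cdots e_k)$. With products denoting concatenation, we have the telescoping identity

$$\pi=b_0+\sum_{i=1}^k e_1\cdots e_{i-1}\,(e_ib_i-b_{i-1}).$$

Since $\hat G(e_ib_i-b_{i-1})=0$, we have $G(e_ib_i-b_{i-1})=O(\rho)$. Define

$$\Pi_j\pi=b_0+\sum_{i=1}^k\Pi_{j-1}(e_1\cdots e_{i-1})\,(e_ib_i-b_{i-1}).$$

Induction on $j$ shows that $\Pi_j\pi$ is a known bounded combination of paths with the endpoints of $\pi$, and that

$$G(\pi-\Pi_j\pi)=O(\rho^{j+1}).$$

Each path in this combination consists of canonical pieces separated by at most $j$ junctions, each an edge or a vertex. Once the junctions and the last vertex are fixed, there are $O(1)$ such complete paths. The last vertex has $O(\tau^{-1})$ possible values, so there are $O(\tau^{-(M+D)j-1})$ paths in total.

Take $j=\lceil\nu\rceil$ and evaluate $F$ on all of them. If $\Pi_j\pi=\sum_i\alpha_i\pi_i$, predict

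$$\hat F(\pi)=c_N+\sum_i\alpha_i\big(F(\pi_i)-c_N\big).$$

By (E.1), the error is $O(\tau^\nu+s\rho^{j+1})$. Finally, $s\rho^{j+1}=\tau^{1+j(1-1/\nu)}\le\tau^\nu$. This proves Theorem 5.2. ∎
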